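\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathcal U}
\newcommand{\A}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\D}{\mathcal D}
\newcommand{\Y}{\mathcal Y}
\newcommand{\one}{\mathbf 1}
\newcommand{\dx}{\,\mathrm dx}
\newcommand{\dt}{\,\mathrm dt}
\newcommand{\ds}{\,\mathrm ds}
\DeclareMathOperator{\meas}{meas}

\title{Solution stability of parabolic optimal control problems with time-dependent controls under unbounded and rough perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study strong metric subregularity of the optimality mapping for a control-affine semilinear parabolic problem in which the control depends only on time. In dimension $n\le3$, and under a growth condition on the first and second variations, Dom\'inguez Corella, Jork and Veliov proved a Lipschitz estimate for perturbations in $L^2\times L^2\times L^\infty$ whose first component stays bounded in $L^r$, $r>\max\{2,1+n/2\}$. Under the same condition we prove, in every dimension, a Lipschitz estimate without this bound. The perturbations of the two equations are measured in $L^1+L^2(H^{-1})$, that of the minimum condition in the Ky Fan metric of convergence in measure, and the errors of the state and adjoint state in $L^\infty(L^1)$. The monotone nonlinearity may grow arbitrarily fast. The cost must obey growth restrictions, which hold for quadratic tracking of a bounded target. For uniformly bounded states these restrictions are not needed, and we obtain a two-sided estimate which contains the earlier theorem. We also find the sharp growth of the cost for which the $L^2$-estimate holds without the $L^r$-bound.
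\end{abstract}

\section{Introduction}

Let $\Omega\subset\R^n$, $n\ge1$, be a bounded domain, let $T>0$, and put $Q:=\Omega\times(0,T)$, $\Sigma:=\partial\Omega\times(0,T)$. We consider the problem
\begin{equation}\label{P}
\mathrm{(P)}\qquad\min_{u\in\U}\Big\{J(u):=\int_Q\big[L_0(x,t,y)+\langle L_1(x,t,y),u(t)\rangle\big]\dx\dt\Big\},
\end{equation}
where
\begin{equation}\label{state}
\partial_ty+\A y+f(x,t,y)=\langle g(x),u(t)\rangle\ \text{ in }Q,\qquad y=0\ \text{ on }\Sigma,\qquad y(\cdot,0)=y_0 .
\end{equation}
Here $\A$ is elliptic, $f$ is nondecreasing in $y$, $g\in L^\infty(\Omega)^m$, and
\[
\U:=\{u\in L^\infty(0,T)^m:\ u_{a,j}\le u_j\le u_{b,j}\ \text{a.e.},\ 1\le j\le m\}
\]
with given bounded functions $u_{a,j}<u_{b,j}$.

The state equation, the adjoint equation and the minimum condition for the Hamiltonian form an inclusion $0\in\Phi(\psi)$ for $\psi=(y,p,u)$. Strong metric subregularity (SMsR) of $\Phi$ at a solution $\bar\psi$ means that the solutions of $\zeta=(\xi,\eta,\rho)\in\Phi(\psi)$ near $\bar\psi$ differ from $\bar\psi$ by at most a multiple of the size of $\zeta$; see \cite{DR,JOV}. The main theorem of Dom\'inguez Corella, Jork and Veliov \cite{DJV} is of this kind. For $n\le3$, and under the condition $(B_0)$ recalled in Section~\ref{Scond}, it gives
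\begin{equation}\label{old}
\|u-\bar u\|_{L^1}+\|y-\bar y\|_{L^2(Q)}+\|p-\bar p\|_{L^2(Q)}\le\kappa\big(\|\xi\|_{L^2(Q)}+\|\eta\|_{L^2(Q)}+\|\rho\|_{L^\infty}\big)
\end{equation}
for $u$ near $\bar u$, provided that $\|\xi\|_{L^r(Q)}\le C_{pe}$ for a fixed $C_{pe}$ and a fixed $r>\max\{2,1+n/2\}$. This restriction keeps the perturbed states in a fixed interval, on which all nonlinearities are Lipschitz continuous. It also confines $\xi$ to a set with empty interior in $L^2(Q)$.

We remove this restriction and weaken all three norms on the right of \eqref{old}. The following results hold under $(B_0)$, for every $n$, and for $u$ near $\bar u$.
\begin{enumerate}
\item For $\xi$ in the unit ball of $L^1(Q)+L^2(0,T;H^{-1}(\Omega))$,
\[
\|u-\bar u\|_{L^1}+\|y-\bar y\|_{L^\infty(L^1)}+\|p-\bar p\|_{L^\infty(L^1)}\le\kappa\big(\|\xi\|_{L^1+L^2(H^{-1})}+\|\eta\|_{L^1+L^2(H^{-1})}+[\rho]\big),
\]
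where $[\rho]$ is the Ky Fan distance from $\rho$ to $0$ (Theorem~\ref{Tmain}). No growth condition is imposed on $f$. The cost has to satisfy Assumption~\ref{AG}, for which it suffices that $\partial_yL_0$ and $\partial_yL_1$ grow like $|y|^\beta$ with $\beta<1+2/n$ and that $L_1$ grows at most linearly.
\item For uniformly bounded states, and without growth conditions, the error is bounded above \emph{and below} by multiples of an explicit residual (Theorem~\ref{Ttwo}). This contains the theorem of \cite{DJV}.
\item Estimate \eqref{old}, even with $[\rho]$ in place of $\|\rho\|_{L^\infty}$, holds on a full $L^2$-neighborhood of $\xi=0$ if $n=1$, if $n=2$ and $\partial_yL_0,\partial_yL_1$ grow at most like $e^{Cy^2}$, and if $n\ge3$ and they grow at most like $|y|^{(n+6)/(n-2)}$ (Theorem~\ref{TL2}).
\end{enumerate}
The growth rates in item 3 and the integral condition in Assumption~\ref{AG} cannot be relaxed. For $n\ge3$ the same is true of the linear growth of $L_1$. Moreover, $L^2(H^{-1})$ cannot be replaced in item 1 by $L^s(H^{-1})$ with $s<2$ (Theorem~\ref{Tsharp}). In place of $(B_0)$ it is enough to assume subregularity with respect to $\rho\in L^\infty$ alone. This assumption is strictly weaker than $(B_0)$, and it is necessary for each of the three results.

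Condition $(B_0)$ originates in ODE control \cite{OV}. It was carried over to elliptic problems in \cite{DJVe} and to parabolic problems with distributed controls in \cite{DJVp}. Related stability results under structural assumptions are given in \cite{QW,CT}. More recent work links stability to the bang-bang property \cite{DW} and to growth of the objective functional \cite{DL}, and derives a posteriori estimates for elliptic problems \cite{FJ}. As far as we know, \eqref{old} has remained the strongest subregularity estimate for (P).

The main difficulty lies in the adjoint equation. Its coefficient $f_y(y)$ cannot be controlled by $\xi$ in any Lebesgue norm when $f$ is arbitrary. However, this coefficient is nonnegative, and it is large only on a set of small parabolic capacity. We show that its effect on $p$ is bounded by that capacity, whatever its size. Capacity estimates for level sets are known from the theory of equations with measure data, see Petitta, Ponce and Porretta \cite{PPP}; we prove the version that we need directly. The truncation argument \cite{BG} and the critical exponent $1+2/n$ \cite{BF} come from the same theory. Metrics that disregard small sets of times have been used for bang-bang controls, e.g., in \cite{DV}.

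Section~\ref{Sprel} fixes the notation and collects linear estimates. Sections~\ref{Sprob} and~\ref{Scond} deal with the unperturbed equations and with the conditions on the reference control. The main results are in Section~\ref{Smain} and the examples in Section~\ref{Ssharp}. Three auxiliary proofs are deferred to the Appendix.

\section{Notation, assumptions, and linear estimates}\label{Sprel}

Let $V:=L^2(0,T;H_0^1(\Omega))$, with norm $\|\nabla\cdot\|_{L^2(Q)}$, and let $V^*=L^2(0,T;H^{-1}(\Omega))$ be its dual. We put
\[
W:=\{y\in V:\partial_ty\in V^*\}\subset C([0,T];L^2(\Omega)),\qquad X_q:=L^\infty(0,T;L^q(\Omega)),\quad1\le q\le\infty .
\]
On $V^*$ we also use the weaker norm
\[
\|h\|_*:=\inf\big\{\|h_1\|_{L^1(Q)}+\|h_2\|_{V^*}:\ h=h_1+h_2,\ h_1\in L^2(Q),\ h_2\in V^*\big\}.
\]
For vectors, $|\cdot|$ is the maximum norm in $\R^m$ and the Euclidean norm in $\R^n$. For functions of time we write $\|v\|_1:=\sum_j\|v_j\|_{L^1(0,T)}$, $\|\rho\|_\infty:=\max_j\|\rho_j\|_{L^\infty(0,T)}$, and
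\[
[\rho]:=\inf\big\{\varepsilon>0:\ \meas\{t:|\rho(t)|>\varepsilon\}\le\varepsilon\big\}.
\]
This quantity is subadditive and monotone in $|\rho|$, and $[\rho-\rho']$ is the Ky Fan metric of convergence in measure. By Chebyshev's inequality,
\begin{equation}\label{KF}
[\rho]\le\|\rho\|_\infty,\qquad[\rho]\le\|\rho\|_{L^q}^{q/(q+1)}\quad(1\le q<\infty).
\end{equation}
The arguments $(x,t)$ are usually omitted, and $C$ denotes positive constants that may change from line to line.

The next two assumptions are in force throughout. They are those of \cite{DJV}, with $n$ arbitrary. We do not need the $g_j$ to have disjoint supports.

\begin{Assumption}\label{A1}
$\A y=-\operatorname{div}(A\nabla y)$, where $A\in L^\infty(\Omega)^{n\times n}$ and $A(x)z\cdot z\ge\lambda|z|^2$ for some $\lambda>0$, a.e.\ $x$ and all $z\in\R^n$.
\end{Assumption}

\begin{Assumption}\label{A2}
The functions $f,L_0,L_{1,j}$ are measurable in $(x,t)$ and of class $C^2$ in $y$. Their first and second $y$-derivatives are bounded and Lipschitz continuous in $y$ on bounded intervals, uniformly in $(x,t)$, and $f_y\ge0$. Furthermore, $y_0\in L^\infty(\Omega)$, $L_0(0),L_{1,j}(0)\in L^1(Q)$, and $f(0)\in L^r(Q)$ for some $r>\max\{2,1+n/2\}$.
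\end{Assumption}

Put $\cL:=\partial_t+\A$ and $\cL^*:=-\partial_t+\A^*$. For $0\le c\in L^\infty(Q)$ and $h\in V^*$, let $S_ch$ and $S_c^*h$ be the solutions in $W$ of
\[
\cL w+cw=h,\quad w(0)=0,\qquad\text{and}\qquad\cL^*w+cw=h,\quad w(T)=0,
\]
respectively. The operators $S_c$ and $S_c^*$ are adjoint to each other. We abbreviate $S:=S_0$, $S^*:=S_0^*$.

\begin{Lemma}\label{Llin}
The following statements hold with constants independent of $c$. They also hold for $S_c^*$, with time reversed.
\begin{enumerate}
\item[(i)] If $h,h'\in L^2(Q)$, $|h|\le h'$ and $c\ge c'\ge0$, then $|S_ch|\le S_{c'}h'$. Moreover, $0\le S_cc\le1$.
\item[(ii)] $\|(S_ch)(t)\|_{L^q(\Omega)}\le\int_0^t\|h(s)\|_{L^q(\Omega)}\ds$ for $h\in L^2(Q)$ and $1\le q\le\infty$.
\item[(iii)] $\|S_ch\|_{X_2}\le C\|h\|_{V^*}$ and $\|S_ch\|_{X_1}\le C\|h\|_*$.
\item[(iv)] $\|S_ch\|_{L^\infty(Q)}\le C\|h\|_{L^r(Q)}$.
\item[(v)] $\|S_ch\|_{L^k(Q)}\le C\|h\|_{L^2(Q)}$ for $k=\infty$ if $n=1$, and for $k=2(n+2)/(n-2)$ if $n\ge3$. If $n=2$, then $\|S_ch\|_{L^k(Q)}\le C\sqrt k\,\|h\|_{L^2(Q)}$ for $2\le k<\infty$, with $C$ independent of $k$.
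\end{enumerate}
\end{Lemma}

These facts are classical; a short derivation is included in the Appendix. For $h\in L^r(Q)$, the equation $\cL y+f(y)=h$, $y(0)=y_0$, has a unique solution in $W\cap L^\infty(Q)$, and
\begin{equation}\label{sup}
\|y\|_{L^\infty(Q)}\le\|y_0\|_{L^\infty(\Omega)}+C\|h-f(0)\|_{L^r(Q)}.
\end{equation}
Indeed, one solves the equation with $f$ truncated in $y$, writes $f(y)-f(0)=cy$ with $c\ge0$, and obtains \eqref{sup}, independently of the truncation, from the maximum principle and Lemma~\ref{Llin}(iv).

\section{The control problem}\label{Sprob}

The Hamiltonian and the switching function are
\[
H(y,p,u):=L_0(y)+\langle L_1(y),u\rangle+p\big(\langle g,u\rangle-f(y)\big),\qquad\sigma(y,p)(t):=\int_\Omega\big(L_1(y)+pg\big)\dx .
\]
For $u\in\U$, let $y_u$ be the solution of \eqref{state}, let $p_u$ solve $\cL^*p=H_y(y_u,p,u)$, $p(T)=0$, and put $\sigma_u:=\sigma(y_u,p_u)$. By \eqref{sup} and Lemma~\ref{Llin}, there is $M_\U$ such that $|y_u|,|p_u|\le M_\U$ for all $u\in\U$.

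We use the normal cone in pointwise form: $N_\U(u)$ is the set of all $\nu\in L^1(0,T)^m$ such that, a.e., $u_j=u_{a,j}$ where $\nu_j<0$ and $u_j=u_{b,j}$ where $\nu_j>0$. The first order necessary condition for (P) is $0\in\sigma_u+N_\U(u)$. From now on $\bar u\in\U$ is a fixed solution of this inclusion, and $\bar y,\bar p,\bar\sigma$ correspond to $\bar u$. It need not be a minimizer.

\begin{Lemma}\label{Llip}
For all $u,u'\in\U$,
\[
\|y_u-y_{u'}\|_{L^\infty(Q)}+\|p_u-p_{u'}\|_{L^\infty(Q)}+\|\sigma_u-\sigma_{u'}\|_\infty\le C\|u-u'\|_1 .
\]
\end{Lemma}

\begin{proof}
We have $y_u-y_{u'}=S_c\langle g,u-u'\rangle$, where $c\ge0$ is a difference quotient of $f$. Next, $p_u-p_{u'}=S^*_{f_y(y_u)}h$ with $h:=H_y(y_u,p_{u'},u)-H_y(y_{u'},p_{u'},u')$, and $|h|\le C(|y_u-y_{u'}|+|u-u'|)$. Lemma~\ref{Llin}(ii) with $q=\infty$ gives the first two estimates, and these imply the third.
\end{proof}

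For $u\in\U$ and $\sigma\in L^1(0,T)^m$ we measure the violation of the minimum condition by
\begin{equation}\label{defect}
\D(u,\sigma):=\inf_{\varepsilon>0}\Big\{\varepsilon+\sum_{j=1}^m\Big(\int_{\{\sigma_j>\varepsilon\}}(u_j-u_{a,j})\dt+\int_{\{\sigma_j<-\varepsilon\}}(u_{b,j}-u_j)\dt\Big)\Big\}.
\end{equation}

\begin{Lemma}\label{Ldef}
For $u,u'\in\U$ and $\sigma,\sigma'\in L^1(0,T)^m$,
\begin{equation}\label{Dlip}
\D(u,\sigma)\le\D(u',\sigma')+\|u-u'\|_1+C[\sigma-\sigma'].
\end{equation}
In particular, $\D(u,\sigma)\le C[\rho]$ whenever $\rho\in\sigma+N_\U(u)$.
\end{Lemma}

\begin{proof}
Let $\theta>[\sigma-\sigma']$. The set $E:=\{|\sigma-\sigma'|>\theta\}$ has measure at most $\theta$, and $\{\pm\sigma_j>\varepsilon+\theta\}\subset\{\pm\sigma'_j>\varepsilon\}\cup E$. Hence the expression in \eqref{defect} for $(u,\sigma,\varepsilon+\theta)$ exceeds that for $(u',\sigma',\varepsilon)$ by at most $\|u-u'\|_1+(1+m\|u_b-u_a\|_\infty)\theta$. This proves \eqref{Dlip}. If $\rho\in\sigma+N_\U(u)$, then $\D(u,\sigma-\rho)=0$, and the last claim follows.
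\end{proof}

\section{Conditions on the reference control}\label{Scond}

Let $z_v:=S_{f_y(\bar y)}\langle g,v\rangle$. The first and second variations of $J$ at $\bar u$ are
\[
J'(\bar u)v=\int_0^T\langle\bar\sigma,v\rangle\dt,\qquad J''(\bar u)v^2=\int_Q\big[H_{yy}(\bar y,\bar p,\bar u)z_v^2+2\langle\partial_yL_1(\bar y),v\rangle z_v\big]\dx\dt .
\]
We consider two conditions. The first is the hypothesis of the main theorem of \cite{DJV}.

\medskip\noindent
$(B_0)$: There is $\gamma>0$ such that $J'(\bar u)(u-\bar u)+J''(\bar u)(u-\bar u)^2\ge\gamma\|u-\bar u\|_1^2$ for all $u\in\U$ with $\|u-\bar u\|_1$ sufficiently small.

\medskip\noindent
$(R)$: There are $\alpha_0,\kappa_0>0$ such that $\|u-\bar u\|_1\le\kappa_0\|\rho\|_\infty$ for all $u\in\U$ with $\|u-\bar u\|_1\le\alpha_0$ and all bounded $\rho\in\sigma_u+N_\U(u)$.

\medskip\noindent
Thus $(R)$ is subregularity with both differential equations left unperturbed.

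\begin{Lemma}\label{LB0}
Condition $(B_0)$ implies $(R)$.
\end{Lemma}

For $n\le3$ this is contained in \cite{DJV}. A proof for all $n$ is given in the Appendix. The converse is false, see Remark~\ref{Rweak}. The next lemma shows that $(R)$ automatically tolerates arbitrary violations of the minimum condition on small sets.

\begin{Lemma}\label{Lself}
Let $(R)$ hold and put $\alpha:=\alpha_0/2$. Then $\|u-\bar u\|_1\le C\D(u,\sigma_u)$ for all $u\in\U$ with $\|u-\bar u\|_1\le\alpha$.
\end{Lemma}

\begin{proof}
The claim is trivial if $\D(u,\sigma_u)\ge\alpha$. Otherwise, take any $\varepsilon>0$ for which the expression in \eqref{defect}, with $\sigma=\sigma_u$, is less than $\alpha$. Define $u'_j:=u_{a,j}$ on $\{\sigma_{u,j}>\varepsilon\}$, $u'_j:=u_{b,j}$ on $\{\sigma_{u,j}<-\varepsilon\}$, and $u'_j:=u_j$ elsewhere. That expression equals $\varepsilon+\|u-u'\|_1$, so $\|u'-\bar u\|_1\le\alpha_0$. Let $\rho$ be the componentwise truncation of $\sigma_u$ to $[-\varepsilon,\varepsilon]$. Then $\rho-\sigma_u\in N_\U(u')$, that is,
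\[
\rho+\sigma_{u'}-\sigma_u\in\sigma_{u'}+N_\U(u').
\]
By $(R)$ and Lemma~\ref{Llip}, $\|u'-\bar u\|_1\le C(\varepsilon+\|u-u'\|_1)$. Add $\|u-u'\|_1$ and take the infimum over $\varepsilon$.
\end{proof}

\section{Strong metric subregularity}\label{Smain}

\subsection{The optimality mapping}

Let $\Y$ be the set of triples $\psi=(y,p,u)$ with $y,p\in W\cap L^\infty(Q)$, $y(0)=y_0$, $p(T)=0$ and $u\in\U$. The optimality mapping $\Phi:\Y\rightrightarrows V^*\times V^*\times L^1(0,T)^m$ is
\[
\Phi(\psi):=\begin{pmatrix}\cL y+f(y)-\langle g,u\rangle\\ \cL^*p-H_y(y,p,u)\\ \sigma(y,p)+N_\U(u)\end{pmatrix}.
\]
It extends the mapping of \cite{DJV}, whose domain requires in addition that $\cL y,\cL^*p\in L^r(Q)$. Boundedness of the elements of $\Y$ serves to give a meaning to the nonlinear terms. Except in Theorem~\ref{Ttwo}, no constant depends on these bounds. We write $\bar\psi:=(\bar y,\bar p,\bar u)$, $\zeta=(\xi,\eta,\rho)$, and
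\[
d_q(\psi,\bar\psi):=\|u-\bar u\|_1+\|y-\bar y\|_{X_q}+\|p-\bar p\|_{X_q}.
\]

\subsection{Main results}

Put $\Lambda(x,t,y):=|\partial_yL_0(x,t,y)|+|\partial_yL_1(x,t,y)|$. The following assumption is needed only in Theorem~\ref{Tmain}.

\begin{Assumption}\label{AG}
There are a constant $C$ and a nondecreasing function $G:[0,\infty)\to[0,\infty)$ with
\begin{equation}\label{Gint}
\int_1^\infty G(s)\,s^{-2-2/n}\ds<\infty
\end{equation}
such that, for a.e.\ $(x,t)$ and all $y\in\R$,
\begin{align}
\Lambda(y)&\le G(|y|)+C\big(|f(y)-f(0)|+f_y(y)\big),\label{G0}\\
|L_1(y)-L_1(0)|&\le C|y|.\label{G1}
\end{align}
\end{Assumption}

For instance, it holds for every $n$ and every $f$ if $L_0=\frac12(y-y_d)^2$ with bounded $y_d$ and $L_1$ is affine in $y$.

\begin{Theorem}\label{Tmain}
Let Assumption~\ref{AG} hold, and let $\bar u$ satisfy $(B_0)$ or, more generally, $(R)$. Then there are $\alpha,\kappa>0$ such that
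\begin{equation}\label{Emain}
d_1(\psi,\bar\psi)\le\kappa\big(\|\xi\|_*+\|\eta\|_*+[\rho]\big)
\end{equation}
for all $\psi\in\Y$ and $\zeta\in\Phi(\psi)$ with $\|u-\bar u\|_1\le\alpha$ and $\|\xi\|_*\le1$.
\end{Theorem}

For uniformly bounded states we can identify, up to constants, the smallest quantity that can stand on the right-hand side.

\begin{Theorem}\label{Ttwo}
Let $\bar u$ satisfy $(B_0)$ or, more generally, $(R)$. There is $\alpha>0$ such that for every $M\ge M_\U$ and $q\in[1,\infty]$ there is $\kappa>0$ with the following property. If $\zeta\in\Phi(\psi)$, $\|u-\bar u\|_1\le\alpha$ and $\|y\|_{L^\infty(Q)}\le M$, then
\begin{equation}\label{Etwo}
\kappa^{-1}d_q(\psi,\bar\psi)\le\|S\xi\|_{X_q}+\|S^*\eta\|_{X_q}+\D(u,\sigma(y,p))\le\kappa\,d_q(\psi,\bar\psi).
\end{equation}
In particular, with a constant depending on $M$, such $\psi$ and $\zeta$ satisfy \eqref{Emain} and
\begin{equation}\label{EH}
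d_2(\psi,\bar\psi)\le\kappa\big(\|\xi\|_{V^*}+\|\eta\|_{V^*}+[\rho]\big).
\end{equation}
\end{Theorem}

By \eqref{sup}, a bound for $\|\xi\|_{L^r(Q)}$ gives a bound for $\|y\|_{L^\infty(Q)}$. Therefore \eqref{EH} contains the main theorem of \cite{DJV}. The third result says when the $L^r$-bound can be deleted from that theorem.

\begin{Theorem}\label{TL2}
Let $\bar u$ satisfy $(B_0)$ or, more generally, $(R)$. If $n\ge2$, assume that $\Lambda(y)\le G_n(|y|)$, where, for some constant $C$,
\begin{equation}\label{Gn}
G_2(s)=Ce^{Cs^2},\qquad G_n(s)=C(1+s)^{(n+6)/(n-2)}\quad(n\ge3).
\end{equation}
Then there are $\alpha,\varepsilon_0,\kappa>0$ such that
\[
\|u-\bar u\|_1+\|y-\bar y\|_{L^2(Q)}+\|p-\bar p\|_{L^2(Q)}\le\kappa\big(\|\xi\|_{L^2(Q)}+\|\eta\|_{L^2(Q)}+[\rho]\big)
\]
for all $\psi\in\Y$ and $\zeta\in\Phi(\psi)$ with $\xi,\eta\in L^2(Q)$, $\|u-\bar u\|_1\le\alpha$ and $\|\xi\|_{L^2(Q)}\le\varepsilon_0$.
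\end{Theorem}

Conversely, the conclusion of each theorem implies $(R)$: take $\psi=(y_u,p_u,u)$ and $\zeta=(0,0,\rho)$. As usual for subregularity, the theorems estimate the solutions of the perturbed inclusion and do not assert their existence.

The proofs rest on three lemmas. In the first, $B$ is a level set of a solution, and $\omega$ plays the role of its capacitary potential. The point is that the estimate does not depend on $c$.

\begin{Lemma}\label{Lcap}
Let $w\in W$ satisfy $w(0)=0$ and $\cL w+b=\xi_1+\xi_2$, where $b,\xi_1\in L^2(Q)$, $\xi_2\in V^*$ and $bw\ge0$. Put
\[
\delta:=\|\xi_1\|_{L^1(Q)}+\|\xi_2\|_{V^*}^2,\qquad B:=\{|w|>1\}.
\]
Then the following hold with constants depending only on $n$ and $\lambda$.
\begin{enumerate}
\item[(i)] $\int_B|b|\dx\dt\le C\delta$, and $\meas\{|w|>s\}\le C(\delta/s)^{1+2/n}$ for $s\ge1$.
\item[(ii)] For every $0\le c\in L^\infty(Q)$, the function $\omega:=S_c^*(c\one_B)$ satisfies $0\le\omega\le1$ and $\|\omega\|_{X_1}\le C\delta$.
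\end{enumerate}
\end{Lemma}

\begin{proof}
Write $\xi_2=-\operatorname{div}F$ with $\|F\|_{L^2(Q)}=\|\xi_2\|_{V^*}$.

(i) Let $w_s$ be the truncation of $w$ to $[-s,s]$, $s\ge1$. The primitive of the truncation function, evaluated at $w$, is at least $w_s^2/2$. Testing the equation with $w_s$ on $(0,t)$ and using Young's inequality, we obtain
\[
\|w_s\|_{X_2}^2+\|w_s\|_V^2+\int_Qbw_s\dx\dt\le C\big(s\|\xi_1\|_{L^1(Q)}+\|F\|_{L^2(Q)}^2\big)\le Cs\delta .
\]
The case $s=1$ gives the first claim. The embedding $X_2\cap V\subset L^{2+4/n}(Q)$, see \cite[Chapter~II, \S3]{LSU}, gives $s^{2+4/n}\meas\{|w|>s\}\le C(s\delta)^{1+2/n}$, which is the second.

(ii) By Lemma~\ref{Llin}(i), $0\le S_c^*(c\one_B)\le S^*_{c\one_B}(c\one_B)\le1$. We may therefore assume that $c$ vanishes outside $B$. Then
\[
\mu:=\cL^*\omega=c(1-\omega)
\]
is nonnegative and vanishes outside $B$. Testing this equation with $\omega$ yields
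\begin{equation}\label{energy}
\lambda\|\omega\|_V^2\le\int_Q\mu\omega\dx\dt\le\|\mu\|_{L^1(Q)}.
\end{equation}
Let $\Theta(s):=\sqrt{1+s^2}-1$, so that $|\Theta'|\le1$, $s\Theta'(s)\ge0$ and $0<\Theta''\le1$. The functions $\Theta(w)$ and $\Theta'(w)\omega$ belong to $V$. Since $w(0)=0$ and $\omega(T)=0$,
\begin{equation}\label{parts}
-\langle\partial_t\omega,\Theta(w)\rangle_V=\langle\partial_tw,\Theta'(w)\omega\rangle_V ;
\end{equation}
see the Appendix. We test $\cL^*\omega=\mu$ with $\Theta(w)$, and use \eqref{parts} and the equation for $w$:
\begin{align*}
\int_Q\mu\,\Theta(w)&=\langle\cL w,\Theta'(w)\omega\rangle_V-\int_Q\Theta''(w)\,\omega\,A\nabla w\cdot\nabla w\\
&\le\int_Q(\xi_1-b)\Theta'(w)\omega+\int_Q\Theta'(w)F\cdot\nabla\omega+\int_Q\Theta''(w)\,\omega\,\big(F\cdot\nabla w-\lambda|\nabla w|^2\big)\\
&\le\|\xi_1\|_{L^1(Q)}+\|F\|_{L^2(Q)}\|\omega\|_V+\frac1{4\lambda}\|F\|_{L^2(Q)}^2 .
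\end{align*}
In the last step we used $b\,\Theta'(w)\omega\ge0$. The left-hand side is at least $(\sqrt2-1)\|\mu\|_{L^1(Q)}$, because $\mu$ vanishes outside $B$. By \eqref{energy} and Young's inequality, $\|\mu\|_{L^1(Q)}\le C\delta$. Finally, $\omega=S^*\mu$, so Lemma~\ref{Llin}(ii) gives $\|\omega\|_{X_1}\le\|\mu\|_{L^1(Q)}$.
\end{proof}

For the rest of this section, let $\psi\in\Y$ and $\zeta\in\Phi(\psi)$. We compare $(y,p)$ with the unperturbed pair $(y_u,p_u)$ that corresponds to the same control. Put
\[
w:=y-y_u,\qquad b:=f(y)-f(y_u),\qquad c:=f_y(y),\qquad h:=H_y(y,p_u,u)-H_y(y_u,p_u,u),
\]
and $B:=\{|w|>1\}$, $\omega:=S_c^*(c\one_B)$. Subtracting the equations, we find
\begin{equation}\label{diff}
\cL w+b=\xi,\qquad\cL^*(p-p_u)+c(p-p_u)=\eta+h,
\end{equation}
with zero initial and terminal value, respectively. Here $b=c_0w$ with $0\le c_0\in L^\infty(Q)$, so that $w=S_{c_0}\xi$. With $K:=M_\U+1$ we have $|y|\le K$ outside $B$ and $|y|\le K|w|$ on $B$.

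\begin{Lemma}\label{Ladj}
With a constant independent of $\psi$ and $\zeta$,
\begin{equation}\label{Eadj}
|p-p_u|\le|S_c^*\eta|+C\big(S^*|w|+\omega+S_c^*(\Lambda(y)\one_B)\big)\quad\text{a.e.\ in }Q .
\end{equation}
\end{Lemma}

\begin{proof}
Outside $B$, Assumption~\ref{A2} gives $|h|\le C|w|$. On $B$, the boundedness of $u$, $y_u$ and $p_u$ gives $|h|\le C(\Lambda(y)+c+1)$, and $1\le|w|$ there. Hence $|h|\le C\big(|w|+c\one_B+\Lambda(y)\one_B\big)$. Now apply Lemma~\ref{Llin}(i) to $p-p_u=S_c^*\eta+S_c^*h$.
\end{proof}

\begin{Lemma}\label{Lred}
Let $(R)$ hold, and let $\|u-\bar u\|_1\le\alpha$ with $\alpha$ from Lemma~\ref{Lself}. Then
\begin{multline}\label{Ered}
\|u-\bar u\|_1+\|y_u-\bar y\|_{L^\infty(Q)}+\|p_u-\bar p\|_{L^\infty(Q)}\\
\le C\Big(\D(u,\sigma(y,p))+\|p-p_u\|_{X_1}+\Big[\int_\Omega|L_1(y)-L_1(y_u)|\dx\Big]\Big),
\end{multline}
and $\D(u,\sigma(y,p))\le C[\rho]$. The constants are independent of $\psi$ and $\zeta$.
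\end{Lemma}

\begin{proof}
By Lemmas~\ref{Llip} and~\ref{Lself}, the left-hand side is at most $C\D(u,\sigma_u)$. By \eqref{Dlip},
\[
\D(u,\sigma_u)\le\D(u,\sigma(y,p))+C[\sigma(y,p)-\sigma_u].
\]
Since $g$ is bounded, \eqref{Ered} follows from the subadditivity of $[\,\cdot\,]$. The last claim is part of Lemma~\ref{Ldef}.
\end{proof}

In view of Lemma~\ref{LB0}, we assume $(R)$ in the three proofs below.

\begin{proof}[Proof of Theorem~\ref{Tmain}]
Lemma~\ref{Llin}(iii) gives
\begin{equation}\label{m1}
\|w\|_{X_1}\le C\|\xi\|_*,\qquad\|S_c^*\eta\|_{X_1}\le C\|\eta\|_* .
\end{equation}
Choose $\xi=\xi_1+\xi_2$ with $\|\xi_1\|_{L^1(Q)}+\|\xi_2\|_{V^*}\le2\|\xi\|_*$. Since $\|\xi\|_*\le1$, Lemma~\ref{Lcap} applies with $\delta\le4\|\xi\|_*\le4$. Thus
\begin{equation}\label{m2}
\|\omega\|_{X_1}+\int_B|b|\dx\dt\le C\|\xi\|_* .
\end{equation}
Splitting $B$ into the sets $\{2^i<|w|\le2^{i+1}\}$, we also get
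\begin{equation}\label{m3}
\int_BG(K|w|)\dx\dt\le C\delta^{1+2/n}\sum_{i\ge0}G(2^{i+1}K)\,2^{-i(1+2/n)}\le C\|\xi\|_* .
\end{equation}
The series converges by \eqref{Gint} and the monotonicity of $G$. On $B$ we have $|f(y)-f(0)|\le|b|+C\le|b|+C|w|$. Hence \eqref{G0} implies
\[
S_c^*(\Lambda(y)\one_B)\le C\omega+CS^*\big((G(K|w|)+|b|+|w|)\one_B\big).
\]
We insert this in \eqref{Eadj} and use Lemma~\ref{Llin}(ii) with $q=1$ and \eqref{m1}--\eqref{m3}. The result is
\begin{equation}\label{m4}
\|p-p_u\|_{X_1}\le C\big(\|\xi\|_*+\|\eta\|_*\big).
\end{equation}
Finally, $|L_1(y)-L_1(y_u)|\le C|w|$, by Assumption~\ref{A2} outside $B$ and by \eqref{G1} on $B$. The last term in \eqref{Ered} is therefore at most $C\|w\|_{X_1}$. Estimate \eqref{Emain} follows from Lemma~\ref{Lred}, \eqref{m1}, \eqref{m4} and the triangle inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Ttwo}]
The constants may now depend on $M$ and $q$. We have $c\le C$ and
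\[
|b|+|h|+|L_1(y)-L_1(y_u)|\le C|w|.
\]
By \eqref{diff},
\[
w=S\xi-Sb,\qquad p-p_u=S^*\eta+S^*\big(h-c(p-p_u)\big).
\]
Lemma~\ref{Llin}(ii) and Gronwall's inequality, applied first forward and then backward in time, give
\[
\|w\|_{X_q}+\|p-p_u\|_{X_q}\le C\big(\|S\xi\|_{X_q}+\|S^*\eta\|_{X_q}\big).
\]
Together with \eqref{Ered}, this proves the first inequality in \eqref{Etwo}.

For the second inequality, we subtract the equations for $\bar y$ and $\bar p$ from the perturbed ones:
\begin{align*}
S\xi&=y-\bar y+S\big(f(y)-f(\bar y)-\langle g,u-\bar u\rangle\big),\\
S^*\eta&=p-\bar p-S^*\big(H_y(y,p,u)-H_y(\bar y,\bar p,\bar u)\big).
\end{align*}
The arguments of $S$ and $S^*$ on the right are bounded pointwise by $C(|y-\bar y|+|p-\bar p|+|u-\bar u|)$. For the second one this follows by writing $pf_y(y)-\bar pf_y(\bar y)=(p-\bar p)c+\bar p\,(c-f_y(\bar y))$. Lemma~\ref{Llin}(ii) then gives $\|S\xi\|_{X_q}+\|S^*\eta\|_{X_q}\le Cd_q(\psi,\bar\psi)$. Since $\D(\bar u,\bar\sigma)=0$, inequality \eqref{Dlip} yields
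\[
\D(u,\sigma(y,p))\le\|u-\bar u\|_1+C\|\sigma(y,p)-\bar\sigma\|_\infty\le Cd_q(\psi,\bar\psi).
\]
The last two claims follow from \eqref{Etwo} with $q=1,2$, Lemma~\ref{Llin}(iii) and Lemma~\ref{Ldef}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{TL2}]
Put $\varepsilon:=\|\xi\|_{L^2(Q)}\le\varepsilon_0\le1$. By Lemma~\ref{Llin}(iii), $\|w\|_{X_2}\le C\varepsilon$ and $\|S_c^*\eta\|_{X_2}\le C\|\eta\|_{L^2(Q)}$. Lemma~\ref{Lcap} with $\xi_1=0$ gives $\|\omega\|_{X_1}\le C\varepsilon^2$. As $0\le\omega\le1$, also $\|\omega\|_{L^2(Q)}\le C\varepsilon$.

Let $E:=G_n(K|w|)\one_B$ if $n\ge2$, and $E:=0$ if $n=1$. Let $k:=2$ if $n\le2$ and $k:=2(n+2)/(n-2)$ if $n\ge3$, and let $k'$ be the conjugate exponent. We claim that, for $\varepsilon_0$ small enough,
\begin{equation}\label{l1}
\Lambda(y)\one_B\le E,\qquad|L_1(y)-L_1(y_u)|\le C|w|(1+E),\qquad\|w\|_{L^k(Q)}+\|E\|_{L^{k'}(Q)}\le C\varepsilon .
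\end{equation}
If $n=1$, then $B$ is a null set by Lemma~\ref{Llin}(v), and \eqref{l1} is clear. For $n\ge2$ the first two inequalities follow from the growth assumption and the mean value theorem, and the bound for $w$ follows from Lemma~\ref{Llin}(v). If $n\ge3$, then $E\le C|w|^{k-1}$, so $\|E\|_{L^{k'}(Q)}\le C\varepsilon^{k-1}\le C\varepsilon$. If $n=2$, then $E^2\le C(e^{C_1w^2}-1)$ for some $C_1$. By Lemma~\ref{Llin}(v) and $i^i\le e^i\,i!$,
\[
\|E\|_{L^2(Q)}^2\le C\sum_{i\ge1}\frac{C_1^i}{i!}\|w\|_{L^{2i}(Q)}^{2i}\le C\sum_{i\ge1}\frac{(C_2\,i\,\varepsilon^2)^i}{i!}\le C\sum_{i\ge1}(C_2e\,\varepsilon^2)^i\le C\varepsilon^2
\]
if $C_2e\,\varepsilon_0^2\le1/2$. This proves \eqref{l1}.

By duality, $\|S_c^*E\|_{L^2(Q)}\le C\|E\|_{L^{k'}(Q)}$. Also $\|S_c^*E\|_{X_1}\le\|E\|_{L^1(Q)}$. Thus \eqref{Eadj} implies
\[
\|p-p_u\|_{L^2(Q)}+\|p-p_u\|_{X_1}\le C\big(\varepsilon+\|\eta\|_{L^2(Q)}\big).
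\]
By H\"older's inequality, $\|wE\|_{L^1(Q)}\le C\varepsilon^2$. Using \eqref{KF} with $q=1$, we obtain
\[
\Big[\int_\Omega|L_1(y)-L_1(y_u)|\dx\Big]\le C\|w\|_{X_1}+C\|wE\|_{L^1(Q)}^{1/2}\le C\varepsilon .
\]
Lemma~\ref{Lred} completes the proof.
\end{proof}

\begin{Remark}
Replace $A$ and $g$ in (P) by $\tilde A$ and $\tilde g$ that satisfy fixed $L^\infty$-bounds and a fixed ellipticity bound. The stationary triples of the new problem have $y,p$ uniformly bounded in $V\cap L^\infty(Q)$. They solve $\zeta\in\Phi(\psi)$ with
\[
\xi=(\A-\tilde\A)y+\langle\tilde g-g,u\rangle,\qquad\eta=(\A^*-\tilde\A^*)p,\qquad\rho=\int_\Omega p\,(g-\tilde g)\dx .
\]
Under $(R)$, Theorem~\ref{Ttwo} gives $d_1(\psi,\bar\psi)\le C(\|\tilde A-A\|_{L^\infty(\Omega)}+\|\tilde g-g\|_{L^1(\Omega)})$ for those with $\|u-\bar u\|_1\le\alpha$. In general such $\xi$ do not belong to $L^2(Q)$. If $\tilde A=A$ and $g$ is the characteristic function of a ball that is moved by a distance $\tau$, the bound is of order $\tau$, whereas $\|\tilde g-g\|_{L^2(\Omega)}$ is of order $\sqrt\tau$.
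\end{Remark}

\section{Sharpness of the assumptions}\label{Ssharp}

In all the examples
\[
\Omega=(0,\pi)^n,\quad T=2,\quad\A=-\Delta,\quad y_0=0,\quad m=1,\quad u_a=0,\quad u_b=1,\quad g(x)=\prod_{i=1}^n\sin x_i,
\]
so that $\A g=ng$. The reference solution has $\bar u=0$ and $\bar y=0$. We denote by $x_0$ the center of $\Omega$, and by $\ell$ a smooth nondecreasing function on $\R$ that vanishes on $(-\infty,1]$.

\begin{Theorem}\label{Tsharp}
In each of the following cases there is a problem of the stated form that satisfies Assumptions~\ref{A1}, \ref{A2} and $(B_0)$.
\begin{enumerate}
\item Let $\int_1^\infty\ell(s)s^{-2-2/n}\ds=\infty$. There is a problem with $f=0$, $\partial_yL_0=1-\ell(y)$ and $L_1$ independent of $y$, with the following property. For every $a\in(0,1/2)$ there are $\xi\in L^\infty(Q)$, arbitrarily small in $L^1(Q)$, for which $(\xi,0,0)\in\Phi(\psi)$ has a solution with $u=\one_{(0,a)}$.
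\item Let $1\le s<2$. There is a problem with $L_0=y$, $L_1$ independent of $y$ and $f$ of polynomial growth, for which the same is true for all sufficiently small $a>0$, with $\xi$ arbitrarily small in $L^s(0,T;H^{-1}(\Omega))$.
\item Let $n\ge3$, $\ell'(y)\le C(1+|y|)$, and let $\ell(y)/y$ be unbounded as $y\to\infty$. There is a problem with $f=0$, $L_0=0$ and $\partial_yL_1=-\ell'(y)$ that satisfies \eqref{Gint} and \eqref{G0}, but for which the conclusion of Theorem~\ref{Tmain} fails.
\item Let $n\ge2$, and suppose that $\ell$ has no majorant of the form \eqref{Gn} on $[0,\infty)$. There is a problem with $f=0$, $\partial_yL_0=\ell(y)$ and $L_1=1$, with the following property. For every $a>0$, the inclusion $(\xi,0,0)\in\Phi(\psi)$ has solutions with $\xi\in L^\infty(Q)$, $u=\bar u$, $\|p-\bar p\|_{L^2(Q)}=a$, and $\|\xi\|_{L^2(Q)}+\|y-\bar y\|_{L^2(Q)}$ arbitrarily small.
\end{enumerate}
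\end{Theorem}

In particular, by item 4, for $n=2,3$ the $L^r$-bound cannot be deleted from the theorem of \cite{DJV} without a further hypothesis.

\begin{proof}
In every example below, $J''(\bar u)=0$ and $\bar\sigma(t)\ge|t-t_0|$ for some $t_0$. Hence $J'(\bar u)u\ge\|u\|_1^2/4$ on $\U$, and $(B_0)$ holds.

\medskip\noindent
\emph{A construction common to items 1 and 2.} Let $f=f(y)$ be smooth, nondecreasing and zero on $[-1,1]$, and suppose that $f=0$ or $\ell=0$. Put
\[
L_0:=y-\int_0^y\ell,\qquad L_1:=\pi^{-n}te^{nt}-g\,S^*1 .
\]
Then $\bar p=S^*1$ and $\bar\sigma=te^{nt}$. Fix $a\in(0,1/2)$, $u:=\one_{(0,a)}$, and a function $w\in W$ with $\cL w\in L^\infty(Q)$ that vanishes for $t\le1/2$. For $\theta\in[0,1]$ put $\xi_\theta:=\theta\cL w+f(\theta w)$. Let $y_\theta,p_\theta$ solve the two differential equations with the control $u$ and the perturbations $\xi=\xi_\theta$, $\eta=0$. By Lemma~\ref{Llin}, $0\le y_\theta-\theta w\le a$.

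The function $D_\theta:=\ell(y_\theta)+f'(y_\theta)p_\theta$ is nonnegative, since $p_\theta\ge0$ when $\ell=0$. It vanishes for $t\le1/2$, and it vanishes identically for $\theta=0$. From $p_\theta=S^*(1-D_\theta)$ and $\A g=ng$ we get
\[
e^{-nt}\sigma(y_\theta,p_\theta)(t)=t-\int_t^T\!\!\int_\Omega e^{-n\tau}gD_\theta\dx\,\mathrm d\tau .
\]
The function $I(\theta):=\int_Qe^{-nt}gD_\theta\dx\dt$ is continuous, because $y_\theta$ and $p_\theta$ depend continuously on $\theta$ in $L^\infty(Q)$, and $I(0)=0$. If $I(1)\ge a$, we can choose $\theta$ with $I(\theta)=a$. Then $\sigma(y_\theta,p_\theta)$ is negative on $(0,a)$ and positive on $(a,T)$, so $(\xi_\theta,0,0)\in\Phi(y_\theta,p_\theta,u)$. It remains to find $w$ such that $I(1)\ge a$ and all $\xi_\theta$ are small.

\medskip\noindent
\emph{Item 1.} Let $f=0$ and $\varepsilon>0$. Take smooth functions $h_i\ge0$ with integral $\varepsilon$ whose supports shrink to $(x_0,1)$, and put $w_i:=Sh_i$. For $t>1$, $w_i(x,t)\to\varepsilon\Gamma(x,x_0,t-1)$, where $\Gamma$ is the Dirichlet heat kernel of the cube. There are $c_1,t_1>0$ such that $\Gamma(x,x_0,\tau)\ge c_1\tau^{-n/2}$ for $|x-x_0|^2\le\tau\le t_1$. By Fatou's lemma, with some $c_2>0$,
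\[
\liminf_{i\to\infty}\int_Qe^{-nt}g\,\ell(w_i)\dx\dt\ge c_2\int_0^{t_1}\tau^{n/2}\,\ell(c_1\varepsilon\tau^{-n/2})\,\mathrm d\tau=\infty,
\]
as the substitution $s=c_1\varepsilon\tau^{-n/2}$ shows. Since $y_1\ge w$, the choice $w=w_i$ with $i$ large gives $I(1)\ge a$, while $\|\xi_\theta\|_{L^1(Q)}\le\varepsilon$.

\medskip\noindent
\emph{Item 2.} Let $\ell=0$ and choose $\beta>0$ with $1/\beta<1/s-1/2$. Let $f$ be odd, with $f(y)=|y|^\beta y$ for $|y|\ge2$. Take $\chi\in C_c^\infty(-\frac12,\frac12)$ with $0\le\chi\le1$ and $\chi=1$ on $[-\frac14,\frac14]$. For a large integer $N$ put $k:=N^{2/\beta}$ and
\[
w:=k\,\chi\big(N^2(t-1)\big)\sin(Nx_1)\prod_{i\ge2}\sin x_i .
\]
Then $\xi_\theta$ is supported in the slab $|t-1|\le N^{-2}/2$, satisfies $|\xi_\theta|\le CkN^2$, and changes sign when $x_1$ is shifted by $\pi/N$. Its primitive with respect to $x_1$ is therefore bounded by $CkN$. Hence, uniformly in $\theta$,
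\[
\|\xi_\theta\|_{L^s(0,T;H^{-1}(\Omega))}\le CN^{2/\beta+1-2/s}\to0 .
\]
The coefficient $f'(y_1)$ is at most $\hat c(t)$, where $\hat c=CN^2$ on the slab and $\hat c=0$ elsewhere. Since $\int_0^T\hat c\dt\le C$, Lemma~\ref{Llin}(i) gives, for $t\le3/2$,
\[
p_1\ge S^*_{\hat c}\,g=g\int_t^T\exp\Big(-\int_t^\tau(n+\hat c)\Big)\mathrm d\tau\ge c_1g .
\]
On the set $\{|w|\ge k/2\}$ we have $|y_1|\ge k/4\ge2$, and so $f'(y_1)\ge4^{-\beta}N^2$. The integral of $g^2$ over this set is at least $c_2N^{-2}$. The constants $c_1,c_2>0$ are independent of $a$ and of large $N$. Thus $I(1)\ge a_0$ for a fixed $a_0>0$, and every $a<\min\{a_0,1/2\}$ has the required property.

\medskip
For the remaining items, fix a smooth function $\phi$ with $0\le\phi\le1$ that is supported in $\{|x|<2,\,|t|<4\}$ and equals $1$ on $\{|x|\le1,\,|t|\le1\}$. For $0<\tau\le1/4$ put $\phi_\tau(x,t):=\phi\big((x-x_0)/\tau,(t-1)/\tau^2\big)$. Then
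\[
\|\cL\phi_\tau\|_{L^1(Q)}=C\tau^n,\qquad\|\cL\phi_\tau\|_{L^2(Q)}=C\tau^{(n-2)/2}.
\]

\noindent
\emph{Item 3.} Let $L_1:=\pi^{-n}|t-1|-\ell(y)$. Then \eqref{Gint} and \eqref{G0} hold with $G(s)=C(1+s)$. Given $\varepsilon>0$, let $k$ be large, define $\tau$ by $k\tau^{n-2}=\varepsilon$, and put $w:=k\phi_\tau$. Let $u$ be the characteristic function of the set
\[
\Big\{t:\ |t-1|<\int_\Omega\ell(w(x,t))\dx\Big\}.
\]
For $|t-1|\le\tau^2$ the integral is at least $c_1\ell(k)\tau^n=c_1\varepsilon\tau^2\ell(k)/k$, which exceeds $\tau^2$ along a sequence $k\to\infty$. For these $k$ we have $2\tau^2\le\|u\|_1\le8\tau^2$, and hence $0\le y_u\le8\tau^2\le1$. Put $y:=y_u+w$ and $p:=0$. Then $\zeta\in\Phi(y,p,u)$ with
\[
\xi=\cL w,\qquad\eta=\ell'(y)u,\qquad\rho=\int_\Omega\big(\ell(w)-\ell(y)\big)\dx .
\]
The functions $\ell(y)$ and $\ell'(y)$ vanish outside the support of $w$. Therefore $\|\xi\|_{L^1(Q)}=C\varepsilon\tau^2$ and $\|\eta\|_{L^1(Q)}+\|\rho\|_\infty\le Ck\tau^{n+2}=C\varepsilon\tau^4$. Consequently
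\[
\|\xi\|_*+\|\eta\|_*+[\rho]\le C\varepsilon\|u-\bar u\|_1,\qquad0<\|u-\bar u\|_1\to0\quad\text{as }k\to\infty .
\]
Since $C$ is independent of $\varepsilon$, no $\kappa$ can satisfy \eqref{Emain}.

\medskip\noindent
\emph{Item 4.} Here $\bar p=0$. For $w\in C_c^\infty(Q)$ and $\theta\in[0,1]$ put $p_\theta:=S^*\ell(\theta w)\ge0$. The switching function is positive, so $(\theta\cL w,0,0)\in\Phi(\theta w,p_\theta,0)$. Moreover,
\[
\|p_1\|_{L^2(Q)}\|\cL w\|_{L^2(Q)}\ge\int_Qp_1\,\cL w\dx\dt=\int_Qw\,\ell(w)\dx\dt .
\]
Fix $\varepsilon>0$. It suffices to find functions $w$ with $\|\cL w\|_{L^2(Q)}\le C\varepsilon$ for which the last integral is arbitrarily large. Indeed, then $\|w\|_{L^2(Q)}\le C\varepsilon$, and by continuity $\|p_\theta\|_{L^2(Q)}=a$ for some $\theta$.

If $n\ge3$, take $w:=k\phi_\tau$ with $k\tau^{(n-2)/2}=\varepsilon$. The integral is at least
\[
c_1k\,\ell(k)\tau^{n+2}=c_\varepsilon\,\ell(k)\,k^{-(n+6)/(n-2)},
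\]
which is unbounded as $k\to\infty$. If $n=2$, we use a parabolic analogue of Moser's logarithmic functions,
\[
w:=\frac kN\sum_{i=2}^{N+1}\phi_{2^{-i}},\qquad N:=\lceil k^2/\varepsilon^2\rceil .
\]
The functions $\cL\phi_{2^{-i}}$ have disjoint supports and equal $L^2$-norms, so $\|\cL w\|_{L^2(Q)}=Ck/\sqrt N\le C\varepsilon$. Since $w=k$ on a set of measure at least $c_116^{-N}$, the integral is at least $c_2k\,\ell(k)\,16^{-k^2/\varepsilon^2}$. This is again unbounded.
\end{proof}

\begin{Remark}\label{Rweak}
Condition $(R)$ does not imply $(B_0)$. In the setting of this section take $f=0$, $L_0=0$ and $L_1=\pi^{-n}t-\frac34\|g\|_{L^2(\Omega)}^{-2}\,g\,y$. Then
\[
\sigma_u(t)=t-\frac34\int_0^Te^{-n|t-s|}u(s)\ds\ge t-\frac34\|u\|_1 .
\]
If $\rho\in\sigma_u+N_\U(u)$, then $u(t)=0$ for $t>\frac34\|u\|_1+\|\rho\|_\infty$. Hence $\|u\|_1\le4\|\rho\|_\infty$, and $(R)$ holds. On the other hand, for $u=\one_{(0,a)}$ we have $J'(\bar u)u+J''(\bar u)u^2=-a^2/4+O(a^3)$.
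\end{Remark}

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{Llin}]
By the weak maximum principle, $S_c$ preserves positivity. Hence $|S_ch|\le S_ch'$ and $S_{c'}h'-S_ch'=S_{c'}\big((c-c')S_ch'\big)\ge0$. Testing the equation for $w=S_cc$ with $(w-1)^+$ gives $w\le1$. This proves (i), and it reduces (ii), (iv) and (v) to the case $c=0$.

The semigroup $e^{-t\A}$ with Dirichlet conditions is contractive in every $L^q(\Omega)$ and satisfies Nash's estimate
\[
\|e^{-t\A}\|_{L^q\to L^k}\le Ct^{-\frac n2(\frac1q-\frac1k)},\qquad1\le q\le k\le\infty,
\]
with $C$ independent of $q$ and $k$; see \cite[Chapters~4 and~6]{Ou}. Duhamel's formula gives (ii). Together with H\"older's inequality in time, it gives (iv) and the case $n=1$ of (v). For $n=2$,
\[
\|(Sh)(t)\|_{L^k(\Omega)}\le C\Big(\int_0^Ts^{-1+2/k}\ds\Big)^{1/2}\|h\|_{L^2(Q)}\le C\sqrt k\,\|h\|_{L^2(Q)}.
\]
For $n\ge3$ and $k=2(n+2)/(n-2)$, the norm $\|(Sh)(t)\|_{L^k(\Omega)}$ is at most a constant times the convolution of $\|h(\cdot)\|_{L^2(\Omega)}$ with $t^{-n/(n+2)}$. By the Hardy--Littlewood--Sobolev inequality, this convolution maps $L^2(0,T)$ to $L^k(0,T)$.

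The first inequality in (iii) is the energy estimate. The second follows from the first and from (ii) with $q=1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{LB0}]
Let $v:=u-\bar u$, $\varepsilon:=\|v\|_1$ and $\bar c:=f_y(\bar y)$. By Lemmas~\ref{Llin} and~\ref{Llip}, the functions $z_v$, $y_u-\bar y$ and $p_u-\bar p$ are $O(\varepsilon)$ in $L^\infty(Q)$. Hence
\[
y_u-\bar y-z_v=-S_{\bar c}\big(f(y_u)-f(\bar y)-\bar c\,(y_u-\bar y)\big)=O(\varepsilon^2)\quad\text{in }L^\infty(Q).
\]
Next, $p_u-\bar p=S_{\bar c}^*h$, where, uniformly in $Q$,
\[
h:=H_y(y_u,p_u,u)-H_y(\bar y,p_u,\bar u)=H_{yy}(\bar y,\bar p,\bar u)z_v+\langle\partial_yL_1(\bar y),v\rangle+O\big(\varepsilon^2+\varepsilon|v(t)|\big).
\]
By duality, $\int_Q(p_u-\bar p)\langle g,v\rangle=\int_Qhz_v$. Therefore
\[
\int_0^T\langle\sigma_u-\bar\sigma,v\rangle\dt=\int_Q\big(hz_v+\langle L_1(y_u)-L_1(\bar y),v\rangle\big)\dx\dt=J''(\bar u)v^2+O(\varepsilon^3).
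\]
If $\rho\in\sigma_u+N_\U(u)$, then $\int_0^T\langle\sigma_u,v\rangle\dt\le\int_0^T\langle\rho,v\rangle\dt$. For small $\varepsilon$, condition $(B_0)$ now gives $\gamma\varepsilon^2-C\varepsilon^3\le\varepsilon\|\rho\|_\infty$, and $(R)$ follows.
\end{proof}

\begin{proof}[Proof of \eqref{parts}]
Extend $w$ and $\omega$ by reflection across $t=0$ and $t=T$, and mollify in time. This gives functions $w_i,\omega_i\in C^1([0,T];H_0^1(\Omega))$ that converge to $w,\omega$ in $W$, with $0\le\omega_i\le1$. They satisfy
\[
\langle\partial_t\omega_i,\Theta(w_i)\rangle_V+\langle\partial_tw_i,\Theta'(w_i)\omega_i\rangle_V=\int_\Omega\omega_i\,\Theta(w_i)\dx\,\Big|_{t=0}^{t=T}.
\]
Pass to a subsequence that converges almost everywhere. Since $\Theta'$, $\Theta''$ and $\omega_i$ are uniformly bounded, dominated convergence gives $\Theta(w_i)\to\Theta(w)$ and $\Theta'(w_i)\omega_i\to\Theta'(w)\omega$ in $V$. The right-hand side tends to zero, because $W$ is continuously embedded in $C([0,T];L^2(\Omega))$, $\Theta(w(0))=0$ and $\omega(T)=0$.
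\end{proof}

\begin{thebibliography}{99}
\bibitem{BG} L.~Boccardo, T.~Gallou\"et, Non-linear elliptic and parabolic equations involving measure data, \emph{J. Funct. Anal.} 87 (1989), 149--169.
\bibitem{BF} H.~Brezis, A.~Friedman, Nonlinear parabolic equations involving measures as initial conditions, \emph{J. Math. Pures Appl.} 62 (1983), 73--97.
\bibitem{CT} E.~Casas, F.~Tr\"oltzsch, Stability for semilinear parabolic optimal control problems with respect to initial data, \emph{Appl. Math. Optim.} 86 (2022).
\bibitem{DJV} A.~Dom\'inguez Corella, N.~Jork, V.~M.~Veliov, Solution stability of parabolic optimal control problems with fixed state-distribution of the controls, arXiv:2212.12926.
\bibitem{DJVp} A.~Dom\'inguez Corella, N.~Jork, V.~M.~Veliov, On the solution stability of parabolic optimal control problems, arXiv:2209.08925.
\bibitem{DJVe} A.~Dom\'inguez Corella, N.~Jork, V.~M.~Veliov, Stability in affine optimal control problems constrained by semilinear elliptic partial differential equations, arXiv:2204.12964.
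\bibitem{DL} A.~Dom\'inguez Corella, T.~M.~L\^e, On the growth of nonconvex functionals at strict local minimizers, arXiv:2409.01833.
\bibitem{DV} A.~Dom\'inguez Corella, V.~M.~Veliov, H\"older regularity in bang-bang type affine optimal control problems, arXiv:2511.14459.
\bibitem{DW} A.~Dom\'inguez Corella, G.~Wachsmuth, Stability and genericity of bang-bang controls in affine problems, arXiv:2307.05418.
\bibitem{DR} A.~L.~Dontchev, R.~T.~Rockafellar, \emph{Implicit Functions and Solution Mappings}, 2nd ed., Springer, 2014.
\bibitem{FJ} F.~Fuica, N.~Jork, Adaptive finite element method for an unregularized semilinear optimal control problem, arXiv:2505.04439.
\bibitem{JOV} N.~A.~Jork, N.~P.~Osmolovskii, V.~M.~Veliov, Strong metric (sub)regularity in optimal control, \emph{J. Convex Anal.} 32 (2025), 375--398.
\bibitem{LSU} O.~A.~Ladyzhenskaya, V.~A.~Solonnikov, N.~N.~Ural'tseva, \emph{Linear and Quasi-linear Equations of Parabolic Type}, American Mathematical Society, 1968.
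\bibitem{OV} N.~P.~Osmolovskii, V.~M.~Veliov, Metric sub-regularity in optimal control of affine problems with free end state, \emph{ESAIM Control Optim. Calc. Var.} 26 (2020).
\bibitem{Ou} E.~M.~Ouhabaz, \emph{Analysis of Heat Equations on Domains}, Princeton University Press, 2005.
\bibitem{PPP} F.~Petitta, A.~C.~Ponce, A.~Porretta, Diffuse measures and nonlinear parabolic equations, \emph{J. Evol. Equ.} 11 (2011), 861--905.
\bibitem{QW} N.~T.~Qui, D.~Wachsmuth, Stability for bang-bang control problems of partial differential equations, arXiv:1707.03698.
\end{thebibliography}

\end{document}
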